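# On when spurious correlations force overparameterized models to misclassify their training data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one spurious attribute, a suitably tuned loss lets an overparameterized model fit its training set and still classify minorities well. We show that this can be impossible with several attributes. For arbitrary isotropic Gaussian group mixtures, we determine the smallest worst-group error attainable by a linear classifier that makes at most $k$ training errors, whatever algorithm produces it. The result is non-asymptotic and has a sharp leading constant. At high overparameterization, the VS-loss is optimal among all linear interpolators. Yet three spurious attributes can hold every linear interpolator to chance level, while a classifier that gets almost all training labels wrong has vanishing error on every group. With many attributes, we find three distinct sample-size thresholds. In particular, the VS-loss, reweighting, group DRO and two-layer networks pay a factor exponential in the number of attributes, which signed sample weights avoid.

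## I. Introduction

Large models are commonly trained until they classify every training example correctly. This often does no harm to average accuracy, but it can badly hurt groups on which a usually reliable feature points to the wrong label [2]. Importance weights are a poor remedy, because their effect fades once the data are separated [15]. The vector-scaling (VS) loss of Kini et al. [3] addresses this by assigning different margins to different groups.

Behnia, Wang and Thrampoulidis [1] asked whether poor worst-group accuracy is inherent to unregularized overparameterized training. They proved that it is not, for a Gaussian mixture with one spurious attribute that is no stronger than the core feature. Lai and Muthukumar [4] then sharpened the error exponent. Both works analyze particular estimators and a single attribute, whereas real data usually contain several shortcuts at once [9]. This leaves the general question open. *What is the best worst-group error of any method that fits the training data, and how much better can a method do if it need not fit them?*

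**Contributions.** We answer this question for linear classifiers on isotropic Gaussian mixtures with arbitrary group means and group sizes. Theorem 1 expresses the optimal error under a budget of $k$ training errors through a deterministic program. Theorem 2 solves the program at high overparameterization. There, requiring zero training error replaces certain inner products by their positive parts, and the VS-loss attains the resulting optimum.

We then apply these results to $m$ independent spurious attributes. Interpolation is asymptotically free for $m\le2$. For $m=3$, it can cost a factor proportional to the imbalance ratio (Corollary 1). For growing $m$, Theorem 4 gives matching upper and lower sample-size exponents for three classes: all linear rules, linear interpolators, and *monotone* classifiers. The last class contains the standard loss-based remedies, with or without early stopping and weight decay, as well as two-layer networks trained with them.

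**Related work.** The closest lower bound is due to Wald et al. [5], who show that separating the data with a prescribed margin can preclude invariance. Ranade and Sahai [6] show that good linear regression can require large training error. We compare with both in Section IV. Buna et al. [7] prove that interpolators can be far less efficient than early stopping under label noise. Our labels are clean, and early stopping does not help. Mor and Carmon [8] use the expected Gram matrix, which is central here, to approximate specific methods under class imbalance.

Extrapolating with negative weights is an established idea. It appears in regression adjustment [13], risk extrapolation [12], and the affine-hull theory of Mahajan et al. [11]. The exponential cost of nonnegative weights resembles that of importance sampling [14]. We show that zero training error by itself imposes this cost on every linear rule.

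## II. Setup and background

An example consists of features $x\in\mathbb R^d$, a label $y\in\{\pm1\}$, and a group $b$ from a finite set. Groups are observed during training only. The worst-group error of a score function $f$ is
$$\mathcal R_{\rm wst}(f)=\max_{y,b}\ \mathbb P\{yf(x)\le0\mid y,b\}.$$
We write $z_i=y_ix_i$ for $i\in[n]$, and $Z$ for the matrix with rows $z_i^T$. A linear classifier $f(x)=\langle w,x\rangle$ makes a *training error* at $i$ if $\langle w,z_i\rangle\le0$. It *interpolates* if it makes none.

The VS-loss has a multiplicative parameter $\Delta_b>0$ for each group. As in [1], [3], we identify the classifier that it learns with its implicit-bias limit, the cost-sensitive SVM
$$w_{\rm VS}=\arg\min\{\|w\|:\ \Delta_{b_i}\langle w,z_i\rangle\ge1,\ i\in[n]\}.\tag{1}$$

Throughout, $Q$ is the standard Gaussian tail function and $(\cdot)_+$ is the entrywise positive part. Norms are Euclidean or operator norms, and $C,C_0$ are absolute constants.

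### A. A Gaussian mixture model

We assume $x\mid(y,b)\sim\mathcal N(y\nu_b,I_d)$. Conditionally on the training labels and groups,
$$z_i=\nu_{b_i}+q_i,\qquad q_i\sim\mathcal N(0,I_d)\ \text{ independent}.$$
A linear classifier then has $\mathcal R_{\rm wst}(w)=Q(\min_b\langle w,\nu_b\rangle/\|w\|)$.

The means are arbitrary, and some groups may be absent from the training set. Let $V$ be the span of the means, $r=\dim V$, and $R=\max_b\|\nu_b\|^2$. We assume $R\ge1$. Let $N$ be the matrix with rows $\nu_{b_i}^T$, and put
$$K=NN^T+dI_n=\mathbb E\,ZZ^T,\qquad \rho=nR/d.$$

### B. Several spurious attributes

Our main example is the *$m$-attribute model*. Its groups are $b\in\{\pm1\}^m$, where $b(j)=1$ means that attribute $j$ agrees with the label. Its means are
$$\nu_b=\mu_0+\sum_{j=1}^m b(j)\mu_j .$$
The vectors $\mu_0,\dots,\mu_m$ are orthogonal, with $\|\mu_0\|^2=R_c$ and $\|\mu_j\|^2=R_s/m$ for $j\ge1$. Thus $R=R_c+R_s$. Two parameters determine the difficulty.

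**(i) Imbalance.** In training, the signs $b_i(j)$ are independent and equal $-1$ with probability $\varepsilon<1/2$.

**(ii) Relative core strength.** We set $\theta=R_c/R_s$. The positive result of [1] concerns $m=1$ and $\theta\ge1$.

## III. Results

### A. The optimal worst-group error with $k$ training errors

**Assumption 1 (Unknown orientation).** The means are $\nu_b=U\nu_b^\circ$, where the $\nu_b^\circ$ are fixed and $U$ is a uniformly random orthogonal matrix.

A *rule* is any measurable, possibly randomized, map from training sets to nonzero vectors $w$. It may know the $\nu_b^\circ$, and hence all inner products between means, but it does not know $U$. Without such an assumption, a rule could simply output $\mu_0$. For rotation-equivariant algorithms, such as gradient descent from zero, our statements hold for each fixed $U$.

**Assumption 2 (Problem regime).** We have $\delta\in(0,1/2)$ and $d\ge C_0(n+r+\log(1/\delta))$.

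The error terms are
$$\eta=\sqrt{\frac{n+r+\log(1/\delta)}d},\qquad \zeta=\sqrt{\frac{R\,(r+\log(1/\delta))}d}.$$
For $0\le k\le n$, define
$$\Gamma_k=\max\Big\{\min_b\ \nu_b^TN^TK^{-1}t\ :\ t\in\mathbb R^n,\ \ t^TK^{-1}t\le1,\ \ \#\{i:t_i<0\}\le k\Big\}.\tag{2}$$
This nonnegative number depends only on the group sizes and the inner products between means. The program is convex for $k=0$ and $k=n$.

**Theorem 1 (Optimal error).** *Let Assumptions 1 and 2 hold.*

*(a) For every rule, the following holds with probability at least $1-\delta$. If its output $w$ makes at most $k$ training errors, then*
$$\mathcal R_{\rm wst}(w)\ge Q\big((1+C\eta)\Gamma_k+C\zeta\big).$$

*(b) If $\Gamma_k>0$, there is a deterministic $t\in\mathbb R^n$ with the following property. The minimum-norm solution $w$ of the equations $\langle w,x_i\rangle=y_it_i$ makes at most $k$ training errors and, with probability at least $1-\delta$, satisfies*
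$$\mathcal R_{\rm wst}(w)\le Q\big((1-C\eta)\Gamma_k-C\zeta\big).$$

When $n+rR=o(d)$, both bounds take the form $Q((1+o(1))\Gamma_k+o(1))$. No condition is placed on the imbalance or on the relative strength of spurious features.

The classifier in (b) is the limit of unregularized gradient descent from zero on the square loss with labels $y_it_i$. It extends the encoding $y_i/\Delta_{b_i}$ of [1] by allowing up to $k$ labels to be reversed.

### B. Proof sketch

The main step shows that the training margins of a learned classifier determine its test margins, regardless of how it was learned.

**Lemma 1 (Margin identity).** *Under Assumptions 1 and 2, let $w$ be the output of any rule, scaled to unit norm. With probability at least $1-\delta$,*
$$\max_b\big|\langle w,\nu_b\rangle-\nu_b^TN^TK^{-1}Zw\big|\le C\zeta .$$

To prove it, we note that the data carry information about $U$ only through at most $r$ linear combinations of the $z_i$. The component of $w$ in their span can be computed from $Zw$. The remaining component is uniformly oriented relative to the means, so it contributes little.

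Theorem 1 follows by taking $t=Zw$ and using $ZZ^T\approx K$. Complete proofs of all results are in the Appendix.

### C. The VS-loss is the best linear interpolator

Let $\mathcal C$ be the convex hull of the means, and define
$$A^2=\min_{\nu\in\mathcal C}\frac1d\sum_{i=1}^n\langle\nu_{b_i},\nu\rangle^2,\qquad A_+^2=\min_{\nu\in\mathcal C}\frac1d\sum_{i=1}^n\langle\nu_{b_i},\nu\rangle_+^2 .$$

**Theorem 2 (Price of interpolation).** *Let Assumptions 1 and 2 hold, let $\rho\le1$, and put $\xi=C\sqrt R\,(\rho^{3/2}+\eta)$. Each statement below holds with probability at least $1-\delta$.*

*(a) Any given rule has $\mathcal R_{\rm wst}\ge Q(A+\xi)$. If $A>0$, some rule has $\mathcal R_{\rm wst}\le Q(A-\xi)$.*

*(b) Any given rule has $\mathcal R_{\rm wst}\ge Q(A_++\xi)$ whenever it interpolates. If $A_+>0$, the VS-loss with suitable deterministic $\Delta_b$ has $\mathcal R_{\rm wst}\le Q(A_+-\xi)$.*

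For fixed $\delta$, the term $\xi$ vanishes when $(n+r)R^{4/3}=o(d)$.

The two formulas differ only in how they count training examples that are negatively correlated with a test direction $\nu$. Such examples are informative about $\nu$, but using that information requires giving them negative weight. In high dimension, an example with negative weight is misclassified. An interpolator therefore cannot benefit from them.

**Corollary 1 (Three attributes suffice).** *In the $m$-attribute model, fix $m$ and $\theta$, and let $\varepsilon\to0$ with $n\varepsilon^m\to\infty$.*

*(a) If $m\le2$, then $A_+/A\to1$ in probability.*

*(b) If $m=3$ and $\theta\le1/3$, then*
$$A^2=\Big(\frac43+o_P(1)\Big)\frac{n\varepsilon R_c^2}{d},\qquad A_+^2=\big(12+o_P(1)\big)\frac{n\varepsilon^2R_c^2}{d}.$$

The condition $\theta\le1/3$ says that each spurious feature is at least as strong as the core feature. Interpolation then multiplies the effective sample size by $9\varepsilon$, even though every group has a diverging number of training examples.

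### D. An obstruction beyond interpolation

One might hope to escape this loss through early stopping, regularization, or feature learning. The next definition covers common forms of all three.

Let $u_1,\dots,u_p$, with $p\ge0$, be independent standard Gaussian vectors, independent of the data. They represent a random initialization. We call $f$ **monotone** if
$$\operatorname{sign}f(x+v)\ge\operatorname{sign}f(x)\quad\text{for all $x$ and all $v$ with } Zv\ge0,\ \ v\perp u_1,\dots,u_p .$$
In words, moving an input toward every positive example and away from every negative one cannot lower its predicted label.

Consider losses that are nonincreasing in the margin, with arbitrary nonnegative sample weights that may change over time. These include weighted cross-entropy, the logit-adjusted loss, the VS-loss and group DRO [10]. They give monotone classifiers in the following cases.

- **Linear models.** Each (stochastic) gradient step adds a nonnegative combination of the $z_i$, and weight decay shrinks $w$. Every iterate started from zero is therefore monotone, with or without an intercept.
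- **Gaussian kernels.** For $a\ge0$, the score $\sum_ia_iy_ie^{-\|x-x_i\|^2/s}$ is monotone. To see this, divide it by $e^{-\|x\|^2/s}$.
- **Two-layer networks.** Let $f(x)=\sum_lc_l\,\sigma(\langle w_l,x\rangle+o_l)$ with $\sigma$ nondecreasing. The negative loss gradient in $w_l$ is $c_l$ times a nonnegative combination of the $z_i$. Hence every stationary point with positive weight decay is monotone with $p=0$, at any width. So is every iterate from Gaussian initialization with fixed $c_l$, with $p$ equal to the width.

For a group $b$, we count the training examples that are not opposed to it:
$$n_b(\tau)=\#\{i:\langle\nu_{b_i},\nu_b\rangle>-\tau R\}.$$

**Theorem 3 (Opposed examples do not help).** *Fix a group $b$.*

*(a) For every $k$, we have $\Gamma_k^2\le(1+\rho)\,R^2\,(k+n_b(\rho))/d$.*

*(b) Let $\delta\in(0,1/2)$ and $L=\sqrt{2\log(8(n+p)/\delta)}$. Suppose $R\ge L^2$ and $d\ge C_0(r+\log(1/\delta))$. For any fixed means, with probability at least $1-\delta$, all monotone classifiers simultaneously satisfy*
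$$\mathcal R_{\rm wst}(f)\ge Q\Bigg(4\sqrt{\frac{R^2\,n_b(2L/\sqrt R)+pRL^2}{d}}\Bigg).$$

Part (b) allows $n\gg d$. Because it is simultaneous, it also covers hyperparameters tuned with full knowledge of the test distribution.

### E. Three thresholds for many attributes

Consider the $m$-attribute model under Assumption 1, with $\varepsilon$ and $\theta$ fixed. Let $d\to\infty$ with
$$R=d^\beta,\qquad m=\lceil\kappa\log d\rceil,\qquad n=\lceil d^\alpha\rceil,$$
where $\beta\in(0,1)$ and $\kappa,\alpha>0$. For $0<u<1-2\varepsilon$, put
$$I(u)=\frac{1-u}2\log\frac{1-u}{2\varepsilon}+\frac{1+u}2\log\frac{1+u}{2(1-\varepsilon)},$$
and set $I(u)=0$ for $u\ge1-2\varepsilon$. Finally, let $\alpha_0=(1-2\beta)_+$.

We say that a class of methods has *threshold* $\alpha^*$ if both of the following hold:

- For $\alpha>\alpha^*$, some method has $\mathcal R_{\rm wst}\to0$ in probability, and its output belongs to the class with probability tending to one.
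- For $\alpha<\alpha^*$, every method in the class has $\mathcal R_{\rm wst}\ge1/2-o_P(1)$.

**Theorem 4 (Thresholds).** *The thresholds are as follows.*

| Class | Threshold |
|---|---|
| All linear rules | $\alpha_0$ |
| Linear interpolators | $\min\{\alpha_0+\kappa I(\theta),\ 1-\beta\}$ |
| Monotone classifiers with $pR\log d=o(d)$ | $\alpha_0+\kappa I(\theta)$ |

*Moreover, suppose $\alpha$ lies strictly between the first two thresholds. A linear rule that is allowed $d^\lambda$ training errors can have vanishing worst-group error if $\lambda>\alpha_0$. It has error at least $1/2-o_P(1)$ if $\lambda<\alpha_0$.*

For $R\le\sqrt d$, the three sample complexities are, up to factors $d^{o(1)}$,
$$\frac d{R^2},\qquad \min\Big\{e^{mI(\theta)}\frac d{R^2},\ \frac dR\Big\},\qquad e^{mI(\theta)}\frac d{R^2}.$$

The assumption $\theta\ge1$ of [1] turns out to be a sharp boundary. Under it, the thresholds coincide for every $\varepsilon$. For any $\theta<1$, they separate once $\varepsilon<(1-\theta)/2$, although each spurious feature is then far weaker than the core feature.

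When $\kappa I(\theta)\ge\beta$, linear interpolators fail for every $\alpha<1-\beta$. At the level of exponents, this is the whole regime $d\gtrsim nR$ in which [1] works.

The separation can also be superpolynomial. Take $\theta<1-2\varepsilon$, $R=\sqrt d$ and $m=\lceil d^{1/4}\rceil$. Then $m\log^2m$ examples suffice for a linear rule, while monotone classifiers with $p=0$ need $e^{(I(\theta)-o(1))m}$.

## IV. Further comparisons to related works

**Refs. [1], [4].** These works bound the error of specific estimators, up to constants in the exponent, assuming $d\gtrsim nR+n^2\log n$. Theorem 1 covers all linear rules and all configurations of means. It requires only $d\gtrsim n+r$, and it identifies the constant when $n+rR=o(d)$. On the other hand, [1] follows the gradient iterates and treats label noise, which we do not.

**Ref. [5].** We take from Wald et al. the random orientation of the means and the observation that directions outside the data span are useless. Their theorem concerns rules whose normalized margin exceeds a prescribed positive number, and the hard instance is chosen as a function of that number. Our bounds need no margin, allow training errors, and have matching upper bounds. Projecting onto at most $r$ sufficient statistics, in place of all $n$ examples, is what makes the error in Lemma 1 independent of $n$.

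**Ref. [6].** Ranade and Sahai find an analogous window, $d/R^2\ll n\ll d/R$, for square-loss regression with one spike. They call the phenomenon benign misfitting, and they also extend it to all linear predictors under unknown orientation. Their efficient predictors overshoot the training labels, so every training sign remains correct. Here the signs themselves must be wrong, and whether this happens depends on the geometry of the groups.

## V. A worked example

Take $m=3$, with all four features equally strong, and let
$$R=d^{0.3},\qquad n=d^{0.55},\qquad\varepsilon=d^{-0.1}.$$
The rarest group has about $d^{0.25}$ training examples. Corollary 1 gives $A^2\asymp d^{0.05}$ and $A_+^2\asymp d^{-0.05}$, and $\xi\to0$ in Theorem 2. Every linear interpolator therefore has worst-group error at least $1/2-o_P(1)$.

Now let $\bar z_b$ be the average of the $z_i$ in group $b$, and set
$$w=\tfrac12\big(\bar z_{-++}+\bar z_{+-+}+\bar z_{++-}-\bar z_{+++}\big).$$
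The spurious means cancel, so $w$ has mean $\mu_0$. Lemma 3 in the Appendix applies with $D\asymp d^{0.275}$ and shows that $\mathcal R_{\rm wst}(w)\to0$.

The same lemma shows that every example in the majority group $+++$ has margin $(1+o(1))R_c-\Theta(d/n)$, which is negative. Thus the training error rate of $w$ tends to one, while its test error tends to zero on every group, including the majority.

## VI. Conclusion

For linear classifiers on Gaussian group mixtures, we have determined how much worst-group accuracy is lost by fitting the training set. At high overparameterization, no interpolating method improves on a well-tuned VS-loss. With three or more spurious attributes, however, good accuracy can require reversing some training labels.

The analysis assumes isotropic Gaussian noise and observed training groups. The exactly optimal rules in Theorems 1 and 2 use the inner products between means, although the signed weights in the proof of Theorem 4 do not. Exact constants at fixed $d/n$, and lower bounds for deeper networks, are not settled here.

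## Appendix: Proofs

We write $Z=N+\Xi$, and $P_V$ for the orthogonal projection onto $V$. Union bounds over a fixed number of events are absorbed into $C$.

### A. Preliminary lemmas

**Fact 1** [16, Corollary 5.35]. *Let $G$ be an $s\times s'$ standard Gaussian matrix with $s\le s'$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt s+x$ of $\sqrt{s'}$.*

**Fact 2** [17, Theorem 1.1]. *Let $\phi_1,\dots,\phi_n\in\mathbb R^s$ be independent, with $\mathbb E\phi_i\phi_i^T=I$ and $\|\phi_i\|^2\le B$. Then $\sum_i\phi_i\phi_i^T\succeq(n/2)I$ with probability at least $1-se^{-n/(8B)}$.*

**Lemma 2 (Gram matrix).** *Let $Y=M+G\in\mathbb R^{s\times d}$, with $M$ fixed and $G$ standard Gaussian. Put $\Sigma=MM^T+dI$ and $\eta_s=\sqrt{(s+\log(1/\delta))/d}$, and suppose $\eta_s\le1$. With probability at least $1-\delta$,*
$$\|\Sigma^{-1/2}YY^T\Sigma^{-1/2}-I\|\le C\eta_s .$$

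*Proof.* Let $P$ be the projection onto the row space of $M$. Then
$$YY^T-\Sigma=M(GP)^T+(GP)M^T+(GG^T-dI).$$
Fact 1 gives $\|GP\|\le C\sqrt d\,\eta_s$ and $\|GG^T-dI\|\le Cd\,\eta_s$. Conclude using $\|\Sigma^{-1/2}M\|\le1$ and $\|\Sigma^{-1/2}\|\le d^{-1/2}$. ∎

In particular, under Assumption 2, with probability at least $1-\delta$,
$$(1-C\eta)K\preceq ZZ^T\preceq(1+C\eta)K.\tag{3}$$

**Lemma 3 (Fixed weights).** *Let $a\in\mathbb R^n$ depend only on the training groups. Put $w=Z^Ta$, $\bar\nu=N^Ta$ and $D=\|\bar\nu\|+2\sqrt d\,\|a\|$. Suppose $d\ge C\log(n/\delta)$. With probability at least $1-\delta$, the following hold for all $b$ and $i$:*
$$\|w\|\le D,\qquad |\langle w-\bar\nu,\nu_b\rangle|\le C\zeta D,\qquad d/2\le\|q_i\|^2\le2d,$$
$$\big|\langle w,z_i\rangle-\langle\bar\nu,\nu_{b_i}\rangle-a_i\|q_i\|^2\big|\le C\big(\zeta+\sqrt{\log(n/\delta)}\big)D .$$

*Proof.* We have $w-\bar\nu\sim\mathcal N(0,\|a\|^2I_d)$. The first line follows from Fact 1, applied to this vector, to its projection onto $V$, and to each $q_i$.

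Likewise, all the vectors $w^{(i)}=w-a_iq_i$ have norm at most $D$. Since $w^{(i)}$ is independent of $q_i$, a union bound gives $|\langle w^{(i)},q_i\rangle|\le CD\sqrt{\log(n/\delta)}$ for all $i$. The second line now follows from
$$\langle w,z_i\rangle=\langle w,\nu_{b_i}\rangle+\langle w^{(i)},q_i\rangle+a_i\|q_i\|^2.\qquad∎$$

We also record some deterministic facts. Since $\|N\|^2\le nR=\rho d$, we have $dI\preceq K\preceq d(1+\rho)I$. Every $t$ that is feasible in (2) therefore satisfies
$$\|t\|^2\le d(1+\rho).\tag{4}$$
For $\nu\in\mathcal C$, put $\nu'=(I+N^TN/d)^{-1}\nu$. Then
$$K^{-1}N\nu=N\nu'/d,\qquad\|\nu'\|\le\sqrt R,\qquad\|\nu'-\nu\|\le\rho\sqrt R .\tag{5}$$

### B. Key lemmas

**Proof of Lemma 1.** Let the columns of $O\in\mathbb R^{n\times s}$ be an orthonormal basis of the column space of $N$. This space does not depend on $U$, and $s\le r$. Put
$$M=O^TN,\qquad G=O^T\Xi,\qquad Y=O^TZ=M+G,\qquad\Sigma=MM^T+dI .$$
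Since $N=OM$ and $KO=O\Sigma$, we have $N^TK^{-1}Z=M^T\Sigma^{-1}Y$.

Let $P=Y^T(YY^T)^{-1}Y$, with $P=0$ if $s=0$. We treat $Pw$ and $(I-P)w$ separately. Note that $\zeta=\sqrt R\,\eta_r$, in the notation of Lemma 2.

*The component $Pw$.* For $\nu\in V$,
$$\begin{aligned}\langle Pw,\nu\rangle-\nu^TM^T\Sigma^{-1}Yw={}&(G\nu)^T(YY^T)^{-1}Yw\\&+(\Sigma^{-1/2}M\nu)^T\big[\Sigma^{1/2}(YY^T)^{-1}\Sigma^{1/2}-I\big]\Sigma^{-1/2}Yw .\end{aligned}$$
Condition on $U$. By Lemma 2, the matrix in brackets has norm at most $C\eta_r$. The same lemma gives $\|\Sigma^{-1/2}Y\|\le2$ and $\|(YY^T)^{-1}Y\|\le2/\sqrt d$. By Fact 1, $\|GP_V\|\le C\sqrt d\,\eta_r$. Both terms are therefore at most $C\eta_r\|\nu\|$ in absolute value, uniformly over unit vectors $w$ and over $\nu\in V$.

*The component $v=(I-P)w$.* The rest of the data is $(I-OO^T)Z=(I-OO^T)\Xi$, which is independent of $(U,Y)$. Condition on it, on the internal randomness of the rule, and on $Y$. This fixes $v$.

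The conditional density of $U$ with respect to Haar measure is proportional to $\exp\langle YU,M^\circ\rangle$, where $M^\circ=MU$ is deterministic. This law is invariant under $U\mapsto HU$ for every orthogonal $H$ with $YH=Y$.

Draw $H$ uniformly from this group, independently of $U$. By the invariance, $\|P_Vv\|$ has the same conditional law as $\|P_VH^Tv\|$. The vector $H^Tv$ is distributed as $\|v\|g/\|g\|$, where $g$ is standard Gaussian on $\ker Y$ and independent of $U$.

With probability at least $1-\delta$, we have $\|g\|\ge\sqrt d/2$ and $\|P_Vg\|\le C\sqrt d\,\eta_r$. The second bound holds because the covariance of $P_Vg$ has rank at most $r$ and norm at most one. Hence $\|P_Vv\|\le C\eta_r$.

Adding the two components and using $\|\nu_b\|\le\sqrt R$ proves the lemma. ∎

**Lemma 4 (Reduction to a harder test problem).** *Suppose that $h\in\mathbb R^d$ satisfies $Z(h-\nu_b)\ge0$ and $h-\nu_b\perp u_1,\dots,u_p$. Then every monotone $f$ has $\mathcal R_{\rm wst}(f)\ge Q(\|h\|)$.*

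*Proof.* Apply monotonicity with $v=h-\nu_b$. For every $q$,
$$f(h+q)\le0\ \Rightarrow\ f(\nu_b+q)\le0,\qquad f(-h+q)\ge0\ \Rightarrow\ f(-\nu_b+q)\ge0 .$$
So the error of $f$ on group $b$, averaged over the two labels, is at least its error in distinguishing $\mathcal N(h,I)$ from $\mathcal N(-h,I)$. The Bayes error of that problem is $Q(\|h\|)$. ∎

### C. Proof of Theorem 1

(a) Normalize $w$ and put $t=Zw$. This vector has at most $k$ negative entries, and (3) gives $t^TK^{-1}t\le1+C\eta$. By homogeneity of (2),
$$\min_b\nu_b^TN^TK^{-1}t\le(1+C\eta)\Gamma_k.$$
Lemma 1 completes the proof.

(b) Take a maximizer of (2), make its zero entries slightly positive, and rescale. This gives a vector $t$ with at most $k$ nonpositive entries, with $t^TK^{-1}t=1$, and with objective value at least $(1-\eta)\Gamma_k$.

The minimum-norm solution is $w=Z^T(ZZ^T)^{-1}t$. It satisfies $Zw=t$ almost surely, and (3) gives $\|w\|^2\le1+C\eta$. Applying Lemma 1 to this rule,
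$$\min_b\frac{\langle w,\nu_b\rangle}{\|w\|}\ge\frac{(1-\eta)\Gamma_k}{\|w\|}-C\zeta\ge(1-C\eta)\Gamma_k-C\zeta.\qquad∎$$

### D. Proof of Theorem 2

We use $A_+\le A\le\sqrt{\rho R}$ and $\zeta\le\eta\sqrt R$ throughout.

(a) By the minimax theorem, $\Gamma_n=\min_{\nu\in\mathcal C}\|K^{-1/2}N\nu\|$. This lies between $A/\sqrt{1+\rho}$ and $A$. Hence $|\Gamma_n-A|\le\rho^{3/2}\sqrt R$, and Theorem 1 applies.

(b) Let $\nu$ attain the minimum defining $A_+$. For feasible $t\ge0$, equations (4) and (5) give
$$\nu^TN^TK^{-1}t\le\sqrt{\frac{1+\rho}d}\,\|(N\nu')_+\|\le\sqrt{1+\rho}\,\big(A_++\rho^{3/2}\sqrt R\big).$$
Thus $\Gamma_0\le A_++C\rho^{3/2}\sqrt R$, and Theorem 1(a) gives the lower bound on the error.

For the upper bound, the minimax theorem gives
$$A_+=\max\Big\{\min_b\langle N^Ta,\nu_b\rangle:\ a\ge0,\ \|a\|^2\le1/d\Big\}.$$
By averaging within groups, we may take a maximizer $a$ that is constant on each group. Since $A_+>0$, it has $\|a\|^2=1/d$, so $1\le a^TKa\le1+\rho$.

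The vector $t=Ka=NN^Ta+da$ is also constant on groups, and its entries are at least $A_+$. We set $\Delta_{b_i}=1/t_i$.

By duality, the solution of (1) is $w_{\rm VS}=Z^T\hat a$, where $\hat a$ minimizes $\frac12\|Z^Tc\|^2-t^Tc$ over $c\ge0$. Optimality gives $(ZZ^T\hat a-t)^T(a-\hat a)\ge0$. Writing $e=\hat a-a$ and using (3), we obtain
$$\|Z^Te\|^2\le e^T(K-ZZ^T)a\le C\eta\,\|K^{1/2}e\|\,\|K^{1/2}a\|\le C\eta\,\|Z^Te\| .$$
Hence $\|w_{\rm VS}-Z^Ta\|\le C\eta$. Together with (3), this gives $1-C\eta\le\|w_{\rm VS}\|\le1+\rho+C\eta$.

Since $\Xi^Ta\sim\mathcal N(0,I_d/d)$, we have $\langle Z^Ta,\nu_b\rangle\ge A_+-C\zeta$ for all $b$, with probability at least $1-\delta$. Therefore
$$\min_b\frac{\langle w_{\rm VS},\nu_b\rangle}{\|w_{\rm VS}\|}\ge\frac{A_+}{1+\rho+C\eta}-C\eta\sqrt R\ge A_+-\xi.\qquad∎$$

### E. Proof of Corollary 1

Each of the $2^m$ group sizes equals $1+o_P(1)$ times its expectation. All terms in the sums defining $A^2$ and $A_+^2$ are nonnegative, so we may replace these sums by their expectations.

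The resulting objectives are convex and invariant under permutations of the attributes. It therefore suffices to consider $\nu=\mu_0-u\sum_j\mu_j$ with $|u|\le1$. Put $S=\sum_jb(j)$ and $v=u/(m\theta)$, so that $\langle\nu_b,\nu\rangle=R_c(1-vS)$. Up to the factor $nR_c^2/d$, we must minimize
$$F(v)=\mathbb E(1-vS)^2\quad\text{and}\quad F_+(v)=\mathbb E(1-vS)_+^2\qquad\text{over }|v|\le1/(m\theta).$$

(a) If $|v|\le1/m$, then $F_+(v)=F(v)$. Otherwise, let $v_0=\operatorname{sign}(v)/m$, which is also admissible. For $m\le2$, the number $\operatorname{sign}(v)S$ either equals $m$ or is nonpositive. In both cases $(1-vS)_+\ge1-v_0S\ge0$, so $F_+(v)\ge F(v_0)$. Since $F_+\le F$, the two minima agree.

(b) Every $v\in[0,1]$ is admissible. The minimum of $F$ is attained at $v=\mathbb ES/\mathbb ES^2\to1/3$, and it equals
$$\frac{\operatorname{Var}S}{\mathbb ES^2}=\frac{12\varepsilon(1-\varepsilon)}{9+o(1)}.$$

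Next, let $p_1=\mathbb P(S=1)\sim3\varepsilon$ and $p_2=\mathbb P(S=-1)\sim3\varepsilon^2$. Then $F_+(1)=4p_2+16\varepsilon^3\sim12\varepsilon^2$. Conversely, $(1-v)_++(1+v)_+\ge2$ for every $v$. By Cauchy–Schwarz,
$$F_+(v)\ge p_1(1-v)_+^2+p_2(1+v)_+^2\ge\frac4{1/p_1+1/p_2}\sim12\varepsilon^2.\qquad∎$$

### F. Proof of Theorem 3

(a) Apply (5) with $\nu=\nu_b$. Every entry of $N\nu'$ has absolute value at most $R$. Entry $i$ can be positive only if $\langle\nu_{b_i},\nu_b\rangle>-\rho R$.

For feasible $t$, at most $k+n_b(\rho)$ of the products $(N\nu')_it_i$ are therefore positive. Hence
$$\nu_b^TN^TK^{-1}t\le\frac Rd\sqrt{k+n_b(\rho)}\;\|t\| ,$$
and (4) gives the claim.

(b) Write $\nu=\nu_b$. Let $J$ be the set of examples counted by $n_b(2L/\sqrt R)$, and let $T$ be the argument of $Q$ in the statement. If $T\ge\sqrt R$, apply Lemma 4 with $h=\nu$. We may thus assume $T<\sqrt R$, which implies $|J|+p\le d/16$.

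With probability at least $1-\delta/4$, all the numbers $|\langle q_i,\nu\rangle|$ and $|\langle u_l,\nu\rangle|$ are at most $L\sqrt R$. On this event, $|\langle z_i,\nu\rangle|\le2R$ for all $i$.

Let $h$ be the minimum-norm vector in $V^\perp$ that satisfies
$$\langle q_i,h\rangle=\langle z_i,\nu\rangle\quad(i\in J),\qquad\langle u_l,h\rangle=\langle u_l,\nu\rangle\quad(l\le p).$$
If there are no equations, then $h=0$. Otherwise, the coefficient matrix is standard Gaussian of size $(|J|+p)\times(d-r)$. By Fact 1, its smallest singular value is at least $\sqrt d/2$ with probability at least $1-\delta/4$. Consequently
$$\|h\|\le2\sqrt{(4R^2|J|+pRL^2)/d}\le T<\sqrt R .$$

Since $h\perp V$, we have $\langle z_i,h\rangle=\langle q_i,h\rangle$ for every $i$. For $i\in J$, this gives $\langle z_i,h-\nu\rangle=0$.

For $i\notin J$, the vector $q_i$ is independent of $h$. With probability at least $1-\delta/4$, all such $i$ satisfy $\langle q_i,h\rangle\ge-L\|h\|$. For them,
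$$\langle z_i,h-\nu\rangle=\langle q_i,h\rangle-\langle\nu_{b_i},\nu\rangle-\langle q_i,\nu\rangle\ge-L\sqrt R+2L\sqrt R-L\sqrt R=0 .$$
Lemma 4 now applies. ∎

### G. Proof of Theorem 4

We take $\delta=1/d$ and apply the preceding results conditionally on the training groups. Since $r=m+1$, we have $\zeta\to0$.

**Lower bounds.** If $\alpha<\alpha_0$, then $\Gamma_n^2\le nR^2/d\to0$. Theorem 1(a) gives the lower bound in the first row.

For the other rows, take $b=(-1,\dots,-1)$. Let $\bar b_i$ be the average of the entries of $b_i$. Then $\langle\nu_{b_i},\nu_b\rangle=R_s(\theta-\bar b_i)$, so $n_b(\tau)$ counts the examples with $\bar b_i<\theta+\tau(1+\theta)$. For any $\tau\to0$, the Chernoff bound and continuity of $I$ give
$$\mathbb E\,n_b(\tau)\le n\,e^{-m(I(\theta)-o(1))}=d^{\alpha-\kappa I(\theta)+o(1)}.\tag{6}$$

Suppose $\alpha<\alpha_0+\kappa I(\theta)$. If $\beta<1/2$, then (6) gives $R^2\,\mathbb En_b(\tau)/d\to0$. If $\beta\ge1/2$, it gives $n_b(\tau)=0$ with probability tending to one. In both cases,
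$$R^2n_b(\tau)/d\to0\quad\text{in probability}.\tag{7}$$

For monotone classifiers, $L^2=O(\log d)=o(R)$. Theorem 3(b) and (7) give the lower bound in the third row.

If also $\alpha<1-\beta$, then $\rho\to0$ and Assumption 2 holds. By Theorem 3(a) and (7), $\Gamma_k\to0$ in probability for $k=0$. The same holds for $k=\lfloor d^\lambda\rfloor$ with $\lambda<\alpha_0$. Theorem 1(a) then gives the lower bound in the second row and the lower bound on training errors.

**A criterion for the upper bounds.** Suppose that weights $a$ depend only on the groups and satisfy
$$\|N^Ta\|\le\sqrt R,\qquad\min_b\langle N^Ta,\nu_b\rangle\ge cR,\qquad\|a\|^2\le d^{-\alpha'+o(1)},\tag{8}$$
for fixed $c>0$ and $\alpha'>\alpha_0$. Since $(1-\alpha')/2<\beta$, Lemma 3 applies with $D\le Rd^{-c'}$ for some $c'>0$. Hence $w=Z^Ta$ has $\mathcal R_{\rm wst}(w)\to0$. Moreover, with probability tending to one,
$$\langle w,z_i\rangle\ge(c-o(1))R-2d\,(-a_i)_+\quad\text{for all }i.\tag{9}$$

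**Signed weights.** Fix $\alpha'\in(\alpha_0,\alpha]$ and use only the first $n'=\lceil d^{\alpha'}\rceil$ examples. For $b\in[-1,1]^m$, define
$$\phi(b)=\Big(1,\ \frac{b-(1-2\varepsilon)\mathbf 1}{2\sqrt{\varepsilon(1-\varepsilon)}}\Big)\in\mathbb R^{m+1}.$$
Then $\mathbb E\phi(b_i)\phi(b_i)^T=I$ and $\|\phi(b)\|^2\le m/\varepsilon$. By Fact 2, the matrix $W=\sum_{i\le n'}\phi(b_i)\phi(b_i)^T$ satisfies $W\succeq(n'/2)I$ with probability tending to one.

Set $a_i=\phi(b_i)^TW^{-1}\phi(0)$ for $i\le n'$, and $a_i=0$ otherwise. These are the minimum-norm weights on the subsample with $\sum_ia_i=1$ and $\sum_ia_ib_i=0$. They satisfy
$$N^Ta=\mu_0,\qquad\max\{\|a\|^2,\|a\|_\infty\}\le\frac{2m}{\varepsilon n'}.\tag{10}$$
Thus (8) holds, which proves the upper bound in the first row.

By (9), only the first $n'$ examples can be misclassified. Choosing $\alpha'<\lambda$ proves the upper bound on training errors.

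If $\alpha>1-\beta$, choose $\alpha'=\alpha$. Then $d\|a\|_\infty=o(R)$, so (9) shows that $w$ interpolates. This proves the second row's upper bound when $\alpha>1-\beta$.

**Nonnegative weights.** Suppose $\alpha>\alpha_0+\kappa I(\theta)$. By continuity, there is $u\in(0,\min\{\theta,1-2\varepsilon\})$ with $\alpha':=\alpha-\kappa I(u)>\alpha_0$.

Let $J$ be the set of examples with exactly $\lceil m(1-u)/2\rceil$ negative signs. By Stirling's formula, each example lies in $J$ with probability $e^{-m(I(u)+o(1))}$. Hence $|J|=d^{\alpha'+o(1)}$ with probability tending to one. Put $a_i=1/|J|$ on $J$ and $a_i=0$ elsewhere.

Given $J$, the groups of its members are independent, and each coordinate has mean $u+o(1)$. Hoeffding's inequality and a union bound give $\sum_ia_ib_i(j)=u+o_P(1)$ uniformly in $j$. Therefore
$$\min_b\langle N^Ta,\nu_b\rangle=R_c-\frac{R_s}m\sum_{j=1}^m\Big|\sum_ia_ib_i(j)\Big|=R_s(\theta-u+o_P(1)).$$
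Also, $N^Ta\in\mathcal C$ and $\|a\|^2=1/|J|$, so (8) holds. The classifier is monotone because $a\ge0$, and it interpolates by (9). This proves the remaining upper bounds in the second and third rows. ∎

**The superpolynomial separation.** Let $R=\sqrt d$, $m=\lceil d^{1/4}\rceil$ and $\theta<1-2\varepsilon$.

Suppose first that $n\le e^{(I(\theta)-c)m}$ for a fixed $c>0$. Then $L^2=O(m)=o(R)$, and the inequality in (6) gives $n_b(2L/\sqrt R)=0$ with probability tending to one. By Theorem 3(b), every monotone classifier with $p=0$ then has error at least $1/2$.

Now take $n=n'=\lceil m\log^2m\rceil$. Fact 2 still gives (10), so $D=O(\sqrt d/\log m)=o(R)$. Since $\zeta\to0$, Lemma 3 shows that the signed weights have vanishing worst-group error. ∎
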